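# Sensitivity of additive model building to the spatial weight matrix

Claude

*Autonomous unpublished manuscript*

**Summary.** Components of a spatial additive model can be selected by a group lasso whose squared error is weighted by the inverse of a working covariance matrix. The theory fixes this matrix in advance, but analysts choose it after seeing the data. We ask which fitted models can be obtained from one data set by varying the matrix. For $n$ possibly irregular sites in $\mathbb R^d$, a free choice of well-conditioned weight acts like $N$ extra degrees of freedom. The exact order of $N$ is $n$ for stationary covariances and $n^{1/d}$ for isotropic ones. It falls to $\log^2 n$ if the isotropic covariance must also be valid in $\mathbb R^{d+1}$, and to 1 for $\mathbb R^{d+2}$. In the first two cases, any prescribed sparse fit within a distance of order $\sqrt{N/n}$ of the truth is exactly the group lasso output for some weight. For isotropic weights this radius is sharp, and we find the penalty levels at which selection becomes consistent for all weights simultaneously.

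*Keywords*: Additive models; Group lasso; Isotropic covariance; Schoenberg classes; Sensitivity analysis; Spatial weight matrix

## 1. Introduction

Regression for spatial data is often used to decide which of many mapped factors affect a response. Nandy *et al.* (2017) proposed doing this with an additive model, fitted by a group lasso (GL) and then an adaptive group lasso (AGL) under a spatially weighted squared error. Their method extends that of Huang *et al.* (2010) for independent data. It admits any well-conditioned weight matrix built from an integrable stationary covariance function. Their theorems treat the weight as known, although their implementation selects it from the data. It is therefore natural to ask how much of the reported model is decided by whoever chooses the weight.

Sensitivity to weights has long been debated. Gilstein and Leamer (1983) described the set of least squares estimates generated by diagonal weights. Bell and Bockstael (2000) reported sensitivity to spatial weights in an application, and LeSage and Pace (2014) argued that such sensitivity is overstated. Bauman *et al.* (2018) showed by simulation that searching over spatial weights can inflate error rates.

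The theory for penalized regression covers fixed weights and weights estimated within a parametric family. Chu *et al.* (2011) studied penalized geostatistical likelihoods, and Nobari and Gibberd (2024) studied the lasso with estimated autoregressive weights. Dahlhaus (1988) gave uniform limit theory for quadratic forms in a time series under entropy conditions. We know of no sharp result, even for one linear covariate, that is uniform over inverses of isotropic covariance matrices.

Like Berk *et al.* (2013) in post-selection inference, we seek statements that hold whatever choice is made. The basic quantity is the largest weighted score of a covariate with $m$ basis functions. We show that its expectation has exact order $\sqrt{n(m+N)}$, with $N$ as in Table 1. We then determine the attainable fits and the penalties needed to protect against them.

**Table 1.** Effective dimension of a weight class, for sites in a region of diameter $R\asymp n^{1/d}$

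| Class | Covariance functions allowed | $N$ |
|---|---|---|
| $\mathcal W_{\rm st}$ | stationary | $n$ |
| $\mathcal W_d$ | isotropic, valid in $\mathbb R^d$ | $R$ |
| $\mathcal W_{d+1}$ | isotropic, valid in $\mathbb R^{d+1}$ | $\log^2n$ |
| $\mathcal W_k$, $k\ge d+2$ | isotropic, valid in $\mathbb R^k$ | $1$ |

The main obstacle is that the loss involves the inverse of the weight. At irregular sites the weights do not commute, and their inverses are not isotropic. We place each class, up to a negligible error, in the convex hull of a small set of well-conditioned matrices. We then bound products of these matrices by the Gaussian width of the original class.

Section 2 defines the estimators and the classes. Section 3 states the results, Section 4 specializes them to the plane and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Estimators and classes of spatial weights

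At each site $s$ of a set $S\subset\mathbb R^d$ with $|S|=n$, we observe covariates $X_1(s),\dots,X_J(s)$ and

$$Y(s)=\mu+\sum_{j=1}^J f_j\{X_j(s)\}+\epsilon(s).$$

Up to a constant, $f_j$ is approximated by $\beta_j'b$, where $b$ is a vector of $m$ basis functions. Let $Z_j$ be the $n\times m$ matrix with rows $b\{X_j(s)\}'-\mathbb E\,b\{X_j(s)\}'$. With $H=I-\mathbf 1\mathbf 1'/n$, the centred design $B_j=HZ_j$ is observable. Write $B=(B_1,\dots,B_J)$ and $B_T=(B_j)_{j\in T}$, and similarly for $Z$.

For a weight matrix $K$, consider

$$(HY-Bv)'K^{-1}(HY-Bv)+\lambda\sum_{j=1}^J\psi_j\|v_j\|.\tag{1}$$

A GL estimate $\hat\beta_K$ minimizes (1) with all $\psi_j=1$. The AGL estimate uses a second penalty $\lambda_2$ in place of $\lambda$, with $\psi_j=1/\|\hat\beta_{K,j}\|$ and $\infty\times0=0$.

By Schoenberg (1938), the continuous isotropic correlation functions on $\mathbb R^k$ are the mixtures

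$$\delta(r)=\int_{[0,\infty)}\Omega_k(\omega r)\,F(\mathrm d\omega),\qquad \Omega_k(z)=\mathbb E\cos(z\Theta_1),\tag{2}$$

where $F$ is a probability measure and $\Theta$ is uniform on the unit sphere of $\mathbb R^k$.

Fix $M>1$. For $k\ge d$, let $\mathcal W_k$ consist of the matrices $\{\delta(|s-s'|)\}$ with eigenvalues in $[1/M,M]$, where $\delta$ has the form (2) and is integrable over $\mathbb R^d$. Define $\mathcal W_{\rm st}$ in the same way from all continuous integrable stationary correlation functions. The function $\delta$ may change with $n$. We have

$$\mathcal W_{\rm st}\supset\mathcal W_d\supset\mathcal W_{d+1}\supset\cdots.$$

The class $\mathcal W_{\rm st}$ corresponds to assumption 1(g) of Nandy *et al.* (2017). Mixtures (2) with $k=d$ underlie the nonparametric variogram fits of Shapiro and Botha (1991). Matérn, Gaussian and inverse multiquadric functions, and their mixtures, have the form (2) for every $k$.

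## 3. Main theoretical results

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $A_*$ be the set of non-zero components, with $\beta_j=0$ for $j\notin A_*$, and put $a_n=m+\log(nJ)$. Constants $c,C>0$ depend only on $d$, $M$ and the constants in the assumptions. All statements are for large $n$, and "with high probability" means on an event whose probability tends to 1.

**Assumption 1.** The following hold for a constant $C_0$.

(a) We have $d\ge2$. The sites are at least 1 apart and satisfy $|s|\le R/2$, for an integer $R\le C_0n^{1/d}$.

(b) We have $\epsilon\sim N(0,\Sigma)$, where $\Sigma$ has eigenvalues in $[1/C_0,C_0]$.

(c) The variables $X_j(s)$ are independent of each other and of $\epsilon$, with laws not depending on $s$.

(d) We have $\sup_x\|b(x)\|^2\le C_0m$, and each $\operatorname{cov}[b\{X_j(s)\}]$ has eigenvalues in $[1/C_0,C_0]$. Each $f_j-\beta_j'b$ is uniformly within $C_0\sqrt{m/n}$ of a constant.

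(e) We have $1\le q=|A_*|\le C_0$, and $\|\beta_j\|\ge1/C_0$ for $j\in A_*$.

(f) We have $m\le C_0n^{1/3}$ and $m\log J=o(n)$.

Part (d) holds for B-splines when the covariate densities are bounded above and below on an interval, the components have Hölder smoothness $\tau\ge1$ and $m\asymp n^{1/(2\tau+1)}$; see Huang *et al.* (2010). One restricts to coefficient vectors that sum to zero, as a minimizer of the centred problem does automatically, and multiplies the basis by $\sqrt m$. The penalties of Nandy *et al.* (2017) then satisfy $\lambda=\lambda_{n1}\sqrt m$ and $\lambda_2=\lambda_{n2}$. Squared coefficient error is comparable to the squared $L_2$-error of the centred components, up to $O(m/n)$.

**Theorem 1.** Suppose that assumption 1 holds.

(a) For each class $\mathcal W$ in Table 1 and each $j$,

$$c\sqrt{n(m+N)}\le\mathbb E\sup_{K\in\mathcal W}\|B_j'K^{-1}H\epsilon\|\le C\sqrt{n(m+N)}.$$

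(b) In place of assumption 1(c), suppose only that the covariates are independent of $\epsilon$ and that $\max_j\|B_j\|^2\le C_0n$ with high probability. Put $\alpha=\max(d+2-k,0)/2$. Then, with high probability,

$$\max_j\sup_{K\in\mathcal W_k}\|B_j'K^{-1}H\epsilon\|\le C\sqrt{n(a_n+R^\alpha\log^3n)}.$$

Part (a) includes $m=1$, which gives the generalized least squares score of a linear covariate. In the plane its four orders are $n$, $n^{3/4}$, $\sqrt n\log n$ and $\sqrt n$. Part (b) permits arbitrary dependence among the covariates.

The next theorem limits what any isotropic weight can do.

**Theorem 2.** Suppose that assumption 1 holds and $k\ge d$. For a sufficiently large constant $C_1$, the following hold with high probability, simultaneously for all $K\in\mathcal W_k$.

(a) If $\lambda\ge C_1\sqrt{na_n}$, every GL estimate satisfies

$$\|\hat\beta_K-\beta\|^2\le C\left(\frac Nn+\frac{\lambda^2}{n^2}\right).$$

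(b) If $\lambda\ge C_1\sqrt{n(a_n+N)}$ and $\lambda=o(n)$, the GL selects exactly $A_*$.

For the converse we perturb a reference weight.

**Assumption 2.** The class $\mathcal W$ is $\mathcal W_{\rm st}$ or $\mathcal W_d$. The matrix $K_0\in\mathcal W$ is non-random and has eigenvalues in $[1/M_0,M_0]$, for a constant $M_0<M$. The rows of $K_0^{-1}$ have $\ell_1$-norm at most $C_0$.

The identity qualifies. For large enough $M$, so does a Matérn correlation matrix with fixed parameters, because its inverse decays exponentially (Jaffard, 1990). Thus $K_0$ can be the true error correlation.

**Theorem 3.** Suppose that assumptions 1 and 2 hold, and fix $T\supseteq A_*$ with $|T|\le C_0$. There are constants $c_1,C_1>0$ with the following property. Let $0<\eta=\eta_n\le c_1$ and

$$C_1\sqrt{nm\log(nJ)}\le\lambda\le c_1\eta\sqrt{nN}.$$

Let $v$ be any vector supported on $T$, possibly depending on $Y$ and $(X_j)_{j\in T}$, such that

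$$\|v-\beta\|\le c_1\eta\sqrt{N/n}.$$

Then, with high probability, there is a $K\in\mathcal W$ with $\|K-K_0\|\le\eta$ for which $v$ is the unique GL estimate.

One can therefore name an irrelevant covariate, prescribe the shape of its effect, and obtain that effect without selecting any other irrelevant covariate. The proof does not use the lower bound in assumption 1(e), so sufficiently small true effects can also be erased.

For $\mathcal W_d$ and constant $\eta$, the radius matches theorem 2(a). When $m\log(nJ)=o(N)$, the penalty threshold $\sqrt{nN}$ matches theorem 2(b). The adaptive step has its own threshold.

**Theorem 4.** Suppose that assumption 1 holds. There are constants $c_2,C_2>0$ with the following properties.

(a) Let $k\ge d$, $\lambda\ge C_2\sqrt{na_n}$, $\lambda_2\ge C_2(N+\lambda^2/n)$ and $\lambda+\lambda_2=o(n)$. With high probability, the AGL selects exactly $A_*$ for every $K\in\mathcal W_k$.

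(b) Let $\mathcal W$ be $\mathcal W_{\rm st}$ or $\mathcal W_d$, and fix $j_0\notin A_*$. Let $C_2\sqrt{nm\log(nJ)}\le\lambda\le c_2\sqrt{nN}$ and $\lambda_2\le c_2N$. With high probability, some $K\in\mathcal W$, used in both steps, makes the AGL select $j_0$.

### 3.1. Choice of penalties and weight class

The events in theorems 2 and 4(a) do not depend on the penalties. Both the weight and the penalties may therefore be chosen from the data by any rule, within the stated ranges.

Take $k\ge d+1$, splines as above and $\lambda\asymp\sqrt{na_n}$. The squared error is then $O\{n^{-2\tau/(2\tau+1)}+n^{-1}\log J\}$ for all weights at once. This is the minimax order for independent errors (Raskutti *et al.*, 2012). Requiring validity in one extra dimension thus makes the search over weights free at the level of rates.

Nandy *et al.* (2017) take $\lambda\asymp m\sqrt{n\log(Jm)}$, and their condition (b′) is $\lambda\ll\lambda_2\ll n/m$. These choices satisfy theorem 4(a), so under assumption 1 they are safe for every isotropic weight. They also satisfy theorem 4(b) with $N=n$, so they are not safe over all stationary weights. This does not contradict their theorems, in which the weight is fixed.

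## 4. Illustration in the plane

Let $d=2$ and $\tau=2$, and let $J$ grow polynomially. Take $m\asymp n^{1/5}$ and $\lambda\asymp n^{3/5}\sqrt{\log n}$, the order used by Huang *et al.* (2010), with a large enough constant. Table 2 follows from theorems 2 and 3.

**Table 2.** Behaviour of the GL as the weight varies

| Class | Largest squared error | Selection |
|---|---|---|
| $\mathcal W_{\rm st}$ | bounded away from 0 | any named covariate can be added |
| $\mathcal W_2$ | of exact order $n^{-1/2}$ | any named covariate can be added |
| $\mathcal W_3$ | $O(n^{-4/5}\log n)$ | correct for every weight |

In $\mathcal W_2$, a false selection needs only a perturbation of the reference weight with operator norm $O(n^{-3/20}\sqrt{\log n})$. To prevent it, one must raise $\lambda$ to order $n^{3/4}$ or apply the AGL with $\lambda_2$ of order at least $n^{1/2}$.

## 5. Discussion

A bound on the condition number controls the effect of a weight chosen in advance. The effect of a weight chosen afterwards also depends on the dimension in which its covariance function is valid. For planar data, a simple safeguard is to fit mixtures of $\Omega_3$ in place of $\Omega_2$. If the covariates are themselves spatially dependent, theorem 1(b) supports $\Omega_4$.

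The negative results show that misleading weights exist. They do not show that a particular rule, such as maximum likelihood, finds them. The weights constructed have small oscillating correlations at long range, and we have not studied classes with a uniform bound on decay.

The sharp orders assume independent covariates. For dependent covariates we have proved only the upper bound in theorem 1(b). The constants have not been calibrated numerically.

## Appendix A: Proofs of theorems

We begin with notation and lemmas. Put $e=H\epsilon$. Assumption 1 gives $HY=B\beta+\theta+e$, where $\|\theta\|^2\le Cm$ and $\theta$ depends only on the covariates in $A_*$. It also gives $R\asymp n^{1/d}$ and

$$m(a_n+R\log^6n)=o(n).\tag{3}$$

Write $r=|s-s'|$ for an ordered pair of distinct sites. Each site has at most $Cl^{d-1}$ others at a distance in $[l,l+1)$, for $l\ge1$. Cover $S$ by cubes of diameter $z\in[1,R]$. The Cauchy–Schwarz inequality shows that at least $cnz^d-n$ pairs have $r\le z$. Hence, for a constant $b_0>1$,

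$$\#\{(s,s'):z/b_0<r\le z\}\ge cnz^d\qquad(b_0\le z\le R).\tag{4}$$

We use the standard Bessel estimates

$$|\Omega_k(z)|,\ |\Omega_k'(z)|\le\min\{1,Cz^{(1-k)/2}\},\qquad
\Omega_k(z)=\kappa_kz^{(1-k)/2}\left[\cos\{z-(k-1)\pi/4\}+O(1/z)\right],\tag{5}$$

where $\kappa_k>0$. Each class contains $I$, since there are functions (2) that vanish for $r\ge1$. By nesting, it suffices to treat $k\in\{d,d+1,d+2\}$.

Let $K(\omega)=\{\Omega_k(\omega|s-s'|)\}$, and let $K(F)=\int K(\omega)F(\mathrm d\omega)$ for a finite positive measure $F$.

To *taper* a matrix is to multiply its entries by $\exp(-|s-s'|^2/R^2)$. Tapering preserves the form (2) and makes a correlation function integrable. It multiplies each entry by a factor between $\exp(-1)$ and 1. It does not increase operator norms, being a Schur product with a correlation matrix.

**Lemma 1.** (a) Let $u$ be a unit vector, $x=Zu$ and $t\ge1$. If $g$ is convex and $L$-Lipschitz, then $|g(x)-\mathbb Eg(x)|\le CL\sqrt{mt}$ with probability at least $1-2\exp(-t)$. For a fixed matrix $A$, with the same probability,

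$$\big|\,\|Ax\|-\sigma_u\|A\|_F\big|\le C\|A\|\sqrt{mt},\qquad\text{where }\sigma_u^2=\operatorname{var}(x_s)\asymp1.$$

(b) If $hma_n=o(n)$ then, with high probability, $c\sqrt n\|v\|\le\|Bv\|\le C\sqrt n\|v\|$ for all $v$ with at most $h$ non-zero groups.

*Proof.* We have $x_s=\sum_j\|u_j\|\xi_{sj}$, with independent $\xi_{sj}$ bounded by $C\sqrt m$. The linear map $\xi\mapsto x$ has norm 1. The first claim is therefore Talagrand's convex concentration inequality (Ledoux, 2001, corollary 4.10). It implies $\operatorname{var}\|Ax\|\le Cm\|A\|^2$, which allows us to replace the mean by the root mean square.

For (b), apply (a) with $A=H$ and $t=Cha_n$ on nets of small constant mesh in the unit spheres of all supports. These nets have $\exp\{O(ha_n)\}$ points in total. ∎

Put $z_i=i/R$ and $I_i=[z_i-1/R,z_i)$ for $i\ge1$. Partition $\mathbb R^d$ into unit cubes $U$, and each of these into cubes $Q$ of side $1/R$. For a finite symmetric measure $\nu$, let $K[\nu]$ have entries $\int\exp\{\mathrm i\xi\cdot(s-s')\}\nu(\mathrm d\xi)$. The first part of the next lemma is a form of the large sieve (Montgomery, 1978).

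**Lemma 2.** (a) We have $\|K[\nu]\|\le CR^d\sum_U\max_{Q\subset U}\nu(Q)$, and $\nu(Q)\le C\|K[\nu]\|/n$ for every $Q$.

(b) If $\|K(F)\|\le C$, then $F([0,z])\le C\min(1,z^d)$ for $z\ge1/R$. If also $k=d$, then $F(I_i)\le Cz_i^{d-1}/R$.

(c) We have $\|K(\omega)\|\le\ell(\omega):=CR^\alpha\{1+\max(\omega,1/R)^{-d}\}$.

*Proof.* (a) Put $\hat v(\xi)=\sum_sv_s\exp(\mathrm i\xi\cdot s)$, so that $v^*K[\nu]v=\int|\hat v|^2\mathrm d\nu$. Majorizing the indicator of $U$ by a Gaussian and using the separation of the sites gives $\int_U|\hat v|^2\le C\|v\|^2$. The one-dimensional Sobolev inequality in each coordinate gives

$$\sup_Q|\hat v|^2\le CR^d\sum_{\gamma\in\{0,1\}^d}\int_Q|R^{-|\gamma|}\partial^\gamma\hat v|^2.$$

The coefficients of $R^{-|\gamma|}\partial^\gamma\hat v$ are bounded by $|v_s|$. Summing over $Q$ proves the first inequality.

For the second, take $v_s=\exp(-\mathrm i\xi_0\cdot s)$. Then $|\hat v|\ge n\cos(1/2)$ within distance $1/R$ of $\xi_0$, and a bounded number of such balls cover $Q$.

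(b) We have $K(F)=K[\nu]$, where $\nu$ is the $F$-mixture of the laws of $\omega(\Theta_1,\dots,\Theta_d)$. The total mass of $F$ is a diagonal entry of $K(F)$. The other bounds follow from (a), because the ball of radius $z$ meets $O\{(zR)^d\}$ cubes $Q$ and the shell $\{|\xi|\in I_i\}$ meets $O(i^{d-1})$.

(c) Let $\nu$ be rotation invariant, and let $\bar\nu$ be its image under $\xi\mapsto|\xi|$. A sphere with radius in $I_i$ has at most a fraction $Ci^{1-d}$ of its mass in any $Q$. Each $Q$ meets a bounded number of the shells $\{|\xi|\in I_i\}$, and $\{l\le|\xi|<l+1\}$ meets $O\{(l+1)^{d-1}\}$ cubes $U$. Thus (a) yields

$$\|K[\nu]\|\le C\sum_{l\ge0}\max_{I_i\subset[l,l+1)}R\,\bar\nu(I_i)(1+z_i^{1-d}).\tag{6}$$

For $K(\omega)$, the measure $\bar\nu$ is supported on $[0,\omega]$. If $k=d$, it is a point mass. If $k=d+2$, it has density $dz^{d-1}\omega^{-d}$. If $k=d+1$, its density is at most $Cz^{d-1}\omega^{1/2-d}(\omega-z)^{-1/2}$, so

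$$R\,\bar\nu(I_i)\le Cz_i^{d-1}\omega^{1/2-d}\max(|\omega-z_i|,1/R)^{-1/2}.\tag{7}$$

Substituting in (6) and summing over $l\le\omega$ proves (c) for $\omega\ge1/R$. For smaller $\omega$, use $\|K(\omega)\|\le n$. ∎

For a set $\mathcal T$ of matrices, define its Gaussian width by $w(\mathcal T)=\mathbb E\sup_{A\in\mathcal T}|\sum_{s,s'}G_{ss'}A_{ss'}|$, where the $G_{ss'}$ are independent standard normal variables.

**Lemma 3.** For any constant $C'$, the set $\{K(F):\|K(F)\|\le C'\}$ has width $O(\sqrt{nN})$.

*Proof.* The diagonal contributes $O(\sqrt n)$. The remaining terms equal $\int g\,\mathrm dF$, where $g(\omega)=\sum_{s\ne s'}G_{ss'}\Omega_k(\omega r)$. Put

$$g_i=\sup_{I_i}|g|\le|g(z_i)|+\int_{I_i}|g'|,\qquad \sigma_i^2=nz_i^{1-k}\sum_{l=1}^Rl^{d-k}.$$

By (5) and the count of neighbours, $(\mathbb Eg_i^p)^{1/p}\le C\sqrt p\,\min(\sigma_i,n)$ for $p\ge1$. For $i=1$ this uses $\sigma_1\ge cn$.

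Let $k=d$, so that $\sigma_i^2=nRz_i^{1-d}$. Lemma 2(b) and Hölder's inequality give

$$\int|g|\,\mathrm dF\le\frac CR\sum_{i\le R}z_i^{d-1}g_i+C\Big(\frac1R\sum_{i>R}z_i^{d-1}g_i^6\Big)^{1/6}.$$

Both terms have expectation $O(\sqrt{nR})$, since $R^{-1}\sum_{i>R}z_i^{-2(d-1)}\le C$.

For $k>d$, the interval $I_1$ contributes $O(1)$. Split the rest into blocks $[z,2z)$ with $z=2^l/R$, $l\ge0$. Each has mass at most $C\min(1,z^d)$.

If $k=d+1$, the moment bound shows that the expected supremum of $|g|$ on a block is at most $C\{nz^{-d}\log n\,\log(2+zR)\}^{1/2}$. The sum over blocks, weighted by their masses, is $O(\sqrt n\log n)$.

If $k=d+2$, then (5) gives $\mathbb Eg(z)^2\le Cnz^{-d}$. Within a block it also gives

$$\mathbb E\{g(\omega)-g(\omega')\}^2\le Cnz^{-d-1}\sum_{l\ge1}\min(l^{-2},|\omega-\omega'|^2)\le Cnz^{-d-1}|\omega-\omega'|.$$

Sudakov–Fernique comparison with Brownian motion bounds the expected supremum on the block by $C\sqrt{nz^{-d}}$. The weighted sum is $O(\sqrt n)$. ∎

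The next proof combines Maurey's empirical method (Pisier, 1981) with importance sampling of matrices, as in Spielman and Srivastava (2011).

**Lemma 4.** Put $\rho=1-1/(4M^2)$. There is a finite set $\mathcal E$ of matrices of norm at most 1, with $\log|\mathcal E|\le CR^\alpha\log^3n$ and $w(\mathcal E)\le C\sqrt{nN}$, such that every $K\in\mathcal W_k$ satisfies

$$\Big\|K^{-1}-\frac1{2M}\sum_{p\ge0}\rho^pE^p\Big\|\le Cn^{-2}\quad\text{for some }E\in\operatorname{conv}\mathcal E.$$

*Proof.* Write $K=K(F)$. Cap the frequencies at $n^8$ and round them to multiples of $n^{-5}$. By (5), this changes $K$ by $O(n^{-3})$ in norm. We now work with the rounded $F$.

By lemma 2(b), $\int\ell\,\mathrm dF\le\Lambda:=CR^\alpha\log n$. Let $\Xi$ equal $\Lambda K(\omega)/\ell(\omega)$ with probability $\ell(\omega)F(\{\omega\})/\Lambda$, and let it equal 0 otherwise. Then $0\preceq\Xi\preceq\Lambda I$ and $\mathbb E\Xi=K(F)$.

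By the matrix Chernoff inequality (Tropp, 2012, theorem 1.1), an average of $L$ independent copies has an eigenvalue outside $[1/(2M),2M]$ with probability at most $2n\exp(-cL/\Lambda)$. Take $L=\lceil C\Lambda\log n\rceil$, so that this probability is at most $n^{-4}$.

Let $\mathcal A$ be the set of all possible averages with eigenvalues in $[1/(2M),2M]$. This set does not depend on $F$ and has at most $(n^{13}+2)^L$ elements. The conditional mean of the average, given that it lies in $\mathcal A$, belongs to $\operatorname{conv}\mathcal A$ and is within $Cn^{-2}$ of $K$.

Put $\mathcal E=\{(I-A/(2M))/\rho:A\in\mathcal A\}$. The Neumann series gives the approximation, and lemma 3 gives the width. ∎

**Lemma 5.** Let $\mathcal E$ be any finite set of $n\times n$ matrices of norm at most 1. Let $y$ be a centred Gaussian vector, independent of the covariates, with $\|\operatorname{cov}(y)\|\le C$. Fix a unit vector $u$ and $t\ge1$. With probability at least $1-C\exp(-t)$,

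$$|u'B'E^py|\le C(p+1)^2\{w(\mathcal E)+\sqrt{nt}+\sqrt m(\log|\mathcal E|+t)\}$$

for all $p\ge0$ and $E\in\operatorname{conv}\mathcal E$. If $t\ge m|T|$, the same statement holds for $\|B_T'E^py\|$.

*Proof.* Condition on the covariates and then use lemma 1(a). For a fixed matrix $A$, this gives

$$|u'B'Ay|\le C(\sqrt t\,\|A\|_F+t\sqrt m\,\|A\|)$$

with probability at least $1-2\exp(-t)$.

We use theorem 3.5 of Dirksen (2015). If the increments of a process are at most $\sqrt t\,d_2+t\,d_1$ with this probability, its oscillation is at most

$$C\{\gamma_2(d_2)+\gamma_1(d_1)+\sqrt t\operatorname{diam}(d_2)+t\operatorname{diam}(d_1)\}$$

with probability at least $1-\exp(-t)$. Here $\gamma_1$ and $\gamma_2$ are the generic chaining functionals.

Apply this to $\mathcal T\cup\{0\}$, where $\mathcal T$ is a finite set of matrices of norm at most 1. For the Frobenius metric, $\gamma_2\le Cw(\mathcal T)$ by the majorizing measure theorem (Talagrand, 2014, theorem 2.4.1). By its definition, $\gamma_1$ is at most the diameter times $C\log(1+|\mathcal T|)$. Therefore, with probability at least $1-\exp(-t)$,

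$$\max_{A\in\mathcal T}|u'B'Ay|\le C\{w(\mathcal T)+\sqrt{nt}+\sqrt m(\log|\mathcal T|+t)\}.\tag{8}$$

Let $\mathcal E_p$ be the set of products of $p$ members of $\mathcal E$. Its convex hull contains $E^p$, and $\log|\mathcal E_p|\le p\log|\mathcal E|$. Telescoping gives

$$\|A_1\cdots A_p-\tilde A_1\cdots\tilde A_p\|_F^2\le p\sum_{i=1}^p\|A_i-\tilde A_i\|_F^2.$$

The Sudakov–Fernique inequality then gives $w(\mathcal E_p)\le2p^{3/2}w(\mathcal E)+\sqrt n$. Apply (8) to $\mathcal E_p$ with $t+p$ in place of $t$, and sum the probabilities over $p$. For the last claim, use a $1/2$-net of at most $5^{m|T|}$ vectors $u$. ∎

The next lemma uses the net argument from Milman's proof of Dvoretzky's theorem (see Ledoux, 2001).

**Lemma 6.** Suppose that assumption 2 holds, $|T|\le C_0$ and $m\le c_0N$ for a small enough constant $c_0$. There are a compact convex set $\mathcal D$ of matrices of norm at most 1 and a constant $\eta_0>0$ such that $K_0+\eta D\in\mathcal W$ for all $D\in\mathcal D$ and $0\le\eta\le\eta_0$. Put $L(D)=B_T'K_0^{-1}DK_0^{-1}e$. With high probability,

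(a) $L(\mathcal D)$ contains the ball of radius $c\sqrt{nN}$ about the origin, and

(b) $\|B_T'\{(K_0+\eta D)^{-1}-K_0^{-1}\}e+\eta L(D)\|\le C\eta^2\sqrt{nN}$ for all such $D$ and $\eta$.

*Proof.* We first construct $P\asymp N$ tapered correlation matrices $V_i$, whose rows have squared norm at most $CN$, such that

$$\Big\|P^{-1}\sum_iV_i\Big\|\le C,\qquad P^{-1}\sum_i\|V_i\|_F^2\ge cnN.\tag{9}$$

For $\mathcal W_{\rm st}$, taper the matrices $[\cos\{\xi\cdot(s-s')\}]$ with $\xi\in R^{-1}\mathbb Z^d\cap[0,1)^d$. Lemma 2(a) gives the first bound. Before tapering, each matrix has trace $n$ and rank at most 2, which gives the second.

For $\mathcal W_d$, divide $[1,2)$ into $R$ equal intervals. In each, choose an $\omega$ at which $\|K(\omega)\|_F^2$ is at least its average over the interval, and taper $K(\omega)$. The first bound follows from (6). The second follows because (4) and (5) give $\int_1^2\|K(\omega)\|_F^2\mathrm d\omega\ge cnR$. The row bound follows from (5).

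Put $D_i=V_i-K_0$ and $\mathcal D=\{\kappa P^{-1}\sum_it_iD_i:0\le t_i\le1\}$. By (9), a small constant $\kappa$ makes all norms at most 1. The matrix $K_0+\eta D$ is a convex combination of $K_0$ and the $V_i$, so it lies in $\mathcal W$ for small $\eta$.

With high probability, for all $p\ge1$ and $D\in\mathcal D$,

$$\|B_T'(K_0^{-1}D)^pK_0^{-1}e\|\le C(p+1)^2M^p\sqrt{nN}.\tag{10}$$

For $\mathcal W_{\rm st}$, this follows from $\|B_T\|\|e\|\le Cn$. For $\mathcal W_d$, apply lemma 5 with $t=R$ and $y=K_0^{-1}e$ to the matrices $K_0^{-1}D/M$ with all $t_i\in\{0,1\}$. There are at most $2^R$ of them. Their width is $O(\sqrt{nR})$ by lemma 3 and the Sudakov–Fernique inequality. Summing the Neumann series from $p=2$ now proves (b).

For (a), fix a unit vector $u$. Put $x=Z_Tu$ and $A_i=HK_0^{-1}D_iK_0^{-1}H$. The support function of $L(\mathcal D)$ is

$$\chi(u)=\kappa P^{-1}\sum_i(x'A_i\epsilon)_+.$$

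Given the covariates, its mean is at least $cg(x)$, where $g(x)=P^{-1}\sum_i\|A_ix\|$.

By (9), $V_i^2\preceq CPV_i$, so $P^{-1}\sum_iD_i^2\preceq CNI$. Hence $g$ is $C\sqrt N$-Lipschitz. For symmetric $A$ we have $\|HAH\|_F^2\ge\|A\|_F^2-2\|A\mathbf 1\|^2/n$. Together with (9), this gives

$$P^{-1}\sum_i\mathbb E\|A_ix\|^2\ge cnN-Cn-CN\ge c'nN.$$

The row bounds on $V_i$ and $K_0^{-1}$ show that each column of $A_i$ has squared norm at most $CN$. Since $\mathbb Ex_s^4\le Cm$,

$$\mathbb E\|A_ix\|^4\le C\|A_i\|_F^4+CmnN^2\le C(nN)^2.$$

Hölder's inequality, applied jointly over $x$ and a uniformly chosen $i$, yields $\mathbb Eg(x)\ge c\sqrt{nN}$. By lemma 1(a), $g(x)$ is at least half its mean, except with probability $2\exp(-cn/m)$.

On the event $\|B_T\|\le C\sqrt n$, the function $\epsilon\mapsto\chi(u)$ is $C\sqrt n$-Lipschitz. Gaussian concentration gives $\chi(u)\ge c\sqrt{nN}$, except with a further probability $\exp(-cN)$.

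Take a union bound over a net of small constant mesh, which has $\exp\{O(m)\}$ points. This is possible because $m^2=o(n)$ and $c_0$ is small. By (10) with $p=1$, $\chi$ is $C\sqrt{nN}$-Lipschitz in $u$, so the lower bound extends to the whole sphere. As $L(\mathcal D)$ is compact and convex, (a) follows. ∎

### A.1. Proof of theorem 1

#### A.1.1. Part (a): upper bounds

For $\mathcal W_{\rm st}$, use the bound $M\|B_j\|\|e\|$. Here $\mathbb E\|B_j\|^2\le Cn$, because $\mathbb E\|Z_j'Z_j-\mathbb EZ_j'Z_j\|_F\le Cm\sqrt n$.

For $\mathcal W_k$, combine lemmas 4 and 5. We have $\sqrt m\log|\mathcal E|\le C\sqrt{n(m+N)}$. This follows from (3) if $k=d$, and from $\log|\mathcal E|\le C\sqrt n$ otherwise. Thus, for $t\ge m|T|$, with probability at least $1-C\exp(-t)$,

$$\sup_{K\in\mathcal W_k}\|B_T'K^{-1}e\|\le C\{\sqrt{n(N+t)}+t\sqrt m\}.\tag{11}$$

The error $Cn^{-2}$ in lemma 4 is absorbed by using $\|B_T\|\le C\sqrt{nt}$ and $\|e\|\le C(\sqrt n+\sqrt t)$. Integrating (11) with $T=\{j\}$ gives the upper bound.

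#### A.1.2. Part (a): lower bounds

Taking $K=I$ gives the lower bound $c\sqrt{nm}$, by lemma 1(b) and the equivalence of Gaussian moments. This settles the case $k\ge d+2$, and every case with $m>c_0N$.

In the remaining cases for $\mathcal W_{\rm st}$ and $\mathcal W_d$, use lemma 6 with $K_0=I$ and a small constant $\eta$. With high probability, it gives two weights whose scores differ by at least $c\sqrt{nN}$.

Now let $k=d+1$. Define $\phi(z)=\sum r^{-d}\exp(\mathrm izr)$, summing over pairs with $r\ge R^{3/4}$. By (4), $\phi(0)\asymp n\log n$. The coefficients with $r\in[l,l+1)$ sum to at most $Cn/l$. Majorizing the indicator of $[-4,4]$ by a Gaussian gives

$$\int_{-4}^4|\phi|^2\le C\sum_{l\ge R^{3/4}-1}(n/l)^2\le Cn^2R^{-3/4}.$$

Hence $\mathcal Z=\{z\in[-4,4]:|\phi(z)|>n\}$ has measure $O(R^{-3/4})$.

Divide $[1,2)$ into $P=\lceil\sqrt R\rceil$ equal intervals. In the $i$th, greedily choose a set $O_i$ of $\lfloor cR^{1/4}\rfloor$ frequencies such that all sums $\omega+\omega'$ and all non-zero differences $\omega-\omega'$ avoid $\mathcal Z$.

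For $\omega\in O_i$, consider the vector $\{r^{-d/2}\cos(\omega r-d\pi/4)\}$, indexed by the same pairs as $\phi$. These vectors have squared norms at least $\{\phi(0)-n\}/2$, and their mutual inner products are at most $n$ in absolute value. By (5),

$$\|K(\omega)-K(\omega')\|_F^2\ge cn\log n\qquad(\omega\ne\omega'\text{ in }O_i).$$

Let $\tilde K(\omega)$ be the tapered matrix. Its norm is $O(\sqrt R)$ by lemma 2(c), so multiplying by $H$ on both sides changes it by $O(\sqrt R)$ in Frobenius norm. Fix $x=Z_ju$ with $\|u\|=1$. Lemma 1(a) with $t=2\log n$, together with (3), shows that with high probability

$$\|H\{\tilde K(\omega)-\tilde K(\omega')\}Hx\|\ge c\sqrt{n\log n}$$

for all these pairs. Sudakov's minoration, applied given the covariates, yields

$$\mathbb E\max_{\omega\in O_i}\{-x'H\tilde K(\omega)e\}\ge c\sqrt n\log n.\tag{12}$$

For any choices $\omega_i\in O_i$, inequalities (6) and (7) give

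$$\Big\|P^{-1}\sum_i\tilde K(\omega_i)\Big\|\le\frac CP\Big\{\sqrt R+\sum_{l=1}^P(P/l)^{1/2}\Big\}\le C.$$

Let $\mathcal D'$ consist of all matrices $\kappa\{P^{-1}\sum_i\tilde K(\omega_i)-I\}$, where the constant $\kappa$ makes their norms at most 1. Then $\log|\mathcal D'|\le C\sqrt R\log n$, and $w(\mathcal D')\le C\sqrt n\log n$ by lemma 3. For small $\eta$, we have $I+\eta D\in\mathcal W_{d+1}$ for all $D\in\mathcal D'$.

Expand the inverse. Use (12) for the linear term, in which each $\omega_i$ is optimized separately. Use lemma 5 and (3) for the higher terms. This gives

$$\mathbb E\max_{D\in\mathcal D'}x'H(I+\eta D)^{-1}e\ge(c\eta-C\eta^2)\sqrt n\log n.$$

A small constant $\eta$ completes the proof.

#### A.1.3. Part (b)

Condition on the covariates and take $\mathcal E$ from lemma 4. For $A\in\mathcal E_p$, Gaussian concentration gives $\|B_j'Ae\|\le C\sqrt{n(m+t)}$ with probability at least $1-\exp(-t)$. Take $t=(p+1)\{\log|\mathcal E|+2\log(nJ)\}$ and a union bound over $A$, $j$ and $p$. Summing the series in lemma 4 proves the claim. ∎

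### A.2. Proof of theorem 2

#### A.2.1. Part (a)

Put $h=q+\lceil N/a_n\rceil$, so that $hma_n=o(n)$ by (3). Apply (11) with $t=2ha_n$, and use lemma 1(b) to handle $\theta$. With high probability,

$$\|B_T'K^{-1}(e+\theta)\|\le C\sqrt{nha_n}\le C\sqrt{n(a_n+N)}\quad\text{for all }|T|\le h,\ K\in\mathcal W_k.\tag{13}$$

Let $v=\hat\beta_K-\beta$ and $\|v\|_{2,1}=\sum_j\|v_j\|$. Sort the groups by decreasing norm and cut them into blocks of size $h$, as in Bickel *et al.* (2009). The norms of the blocks after the first sum to at most $\|v\|_{2,1}/\sqrt h$. For large $C_1$, (13) therefore gives

$$2|v'B'K^{-1}(e+\theta)|\le C\sqrt{nha_n}\,\|v\|+\tfrac12\lambda\|v\|_{2,1}.$$

Comparing (1) at $\hat\beta_K$ and at $\beta$ yields

$$M^{-1}\|Bv\|^2+\tfrac12\lambda\|v\|_{2,1}\le(C\sqrt{nha_n}+2\lambda\sqrt q)\|v\|.\tag{14}$$

In particular, $\|v\|_{2,1}\le C\sqrt h\|v\|$.

Choose $h'$ with $h'/h\to\infty$ and $h'ma_n=o(n)$. Lemma 1(b), applied to blocks of size $h'$, gives

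$$\|Bv\|\ge c\sqrt n\|v\|-C\sqrt{n/h'}\,\|v\|_{2,1}\ge\tfrac12c\sqrt n\|v\|.$$

Substitution in (14) gives $\|v\|\le C(\sqrt{nN}+\lambda)/n$.

#### A.2.2. Part (b)

We use the primal–dual criterion (Wainwright, 2009). Suppose that $v$ minimizes (1) among vectors supported on $T$, that $B_T$ is injective and that

$$2\|B_j'K^{-1}(HY-Bv)\|<\lambda\psi_j\qquad(j\notin T).\tag{15}$$

Then $v$ is a global minimizer. It is unique because all minimizers have the same fitted values, and hence vanish outside $T$.

Let $v$ be the minimizer supported on $A_*$. Its stationarity equation, (13) and lemma 1(b) give $\|v-\beta\|\le C\lambda/n=o(1)$. Its support is therefore $A_*$.

Condition on the covariates in $A_*$, on the event $\|B_{A_*}\|\le C\sqrt n$. For $j\notin A_*$, unit vectors $u,\tilde u$ and $A\in\mathcal E_p$, lemma 1(a) gives $|u'B_j'AB_{A_*}\tilde u|\le C\sqrt{mnt}$ with probability at least $1-2\exp(-t)$. Take $t=C(p+1)(a_n+\log|\mathcal E|)$, with a union bound over nets, $A$, $j$ and $p$. Lemma 4 and (3) show that, with high probability,

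$$\max_{j\notin A_*}\sup_{K\in\mathcal W_k}\|B_j'K^{-1}B_{A_*}\|\le C\sqrt{mn(a_n+R\log^3n)}=o(n).$$

The left-hand side of (15) is thus at most $C\sqrt{n(a_n+N)}+o(\lambda)$. This is less than $\lambda$ for large $C_1$. ∎

### A.3. Proof of theorem 3

The bounds on $\lambda$ imply $m=o(N)$, so lemma 6 applies. Write $HY-Bv=e+\zeta$, where $\zeta=\theta+B(\beta-v)$. With high probability,

$$\|B_T\|+\|e\|\le C\sqrt n,\qquad \|\zeta\|\le C(\sqrt m+c_1\eta\sqrt N),\qquad \|B_T'K_0^{-1}e\|\le\lambda.$$

The last bound follows from Markov's inequality, since the second moment is $O(nm)$.

For $j\in T$, put $\varsigma_j=v_j/\|v_j\|$ if $v_j\ne0$, and $\varsigma_j=0$ otherwise. On $\mathcal D$, define the continuous map

$$\Psi(D)=\eta L(D)+B_T'(K_0+\eta D)^{-1}(e+\zeta)-\lambda\varsigma/2.$$

By lemma 6(b),

$$\|\Psi(D)\|\le C(\lambda+\eta^2\sqrt{nN}+\sqrt n\|\zeta\|)\le Cc_1\eta\sqrt{nN}.$$

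For small $c_1$, lemma 6(a) shows that the set $\{\tilde D\in\mathcal D:\eta L(\tilde D)=\Psi(D)\}$ is non-empty for every $D$. These sets are convex, and the correspondence has a closed graph. Kakutani's fixed point theorem gives a $D$ with $\eta L(D)=\Psi(D)$. For $K=K_0+\eta D$, this reads

$$2B_T'K^{-1}(HY-Bv)=\lambda\varsigma.$$

Hence $v$ minimizes (1) among vectors supported on $T$.

The construction has used only $\epsilon$ and the covariates in $T$. Condition on these and fix such a $K$. The vector $y=HK^{-1}(e+\zeta)$ has norm $O(\sqrt n)$. For $j\notin T$, the score $Z_j'y$ is a sum of independent centred vectors with norms at most $C\sqrt m|y_s|$. The bounded differences inequality gives

$$\max_{j\notin T}\|Z_j'y\|\le C\sqrt{nm\log(nJ)}$$

with conditional probability at least $1-1/n$. For large $C_1$, (15) holds. Finally, $B_T$ is injective by lemma 1(b). ∎

### A.4. Proof of theorem 4

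#### A.4.1. Part (a)

Put $r_n=\sqrt{N/n}+\lambda/n=o(1)$. By theorem 2(a), uniformly in $K$, we have $\psi_j\le C$ on $A_*$ and $\psi_j\ge c/r_n$ elsewhere.

Let $v$ minimize the AGL objective among vectors supported on $A_*$. Stationarity and (13) give $\|v-\beta\|\le C(r_n+\lambda_2/n)=o(1)$, so its support is $A_*$. For $j\notin A_*$,

$$2\|B_j'K^{-1}(HY-Bv)\|\le C(nr_n+\lambda_2)<c\lambda_2/r_n\le\lambda_2\psi_j,$$

because $\lambda_2\ge C_2nr_n^2/2$ with $C_2$ large. The primal–dual criterion applies.

#### A.4.2. Part (b)

Apply theorem 3 with $K_0=I$, $\eta=c_1$ and $T=A_*\cup\{j_0\}$, enlarging $C_0$ if necessary. Let $v$ equal $\beta$ on $A_*$, and let $\|v_{j_0}\|=\varrho:=c_1^2\sqrt{N/n}$.

For the resulting weight, the GL estimate is $v$. The AGL estimate $\tilde v$ is therefore supported on $T$, where $\psi_j\le C/\varrho$. At $v$, the gradient of the loss in the coordinates of $T$ is $-\lambda\varsigma$. Comparing the AGL objective at $\tilde v$ and at $v$ gives

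$$cn\|\tilde v-v\|^2\le C(\lambda+\lambda_2/\varrho)\|\tilde v-v\|.$$

For small $c_2$, it follows that $\|\tilde v-v\|<\varrho$. Hence $\tilde v_{j_0}\ne0$. ∎

## References

Bauman, D., Drouet, T., Fortin, M.-J. and Dray, S. (2018) Optimizing the choice of a spatial weighting matrix in eigenvector-based methods. *Ecology*, **99**, 2159–2166.

Bell, K. P. and Bockstael, N. E. (2000) Applying the generalized-moments estimation approach to spatial problems involving microlevel data. *Rev. Econ. Statist.*, **82**, 72–82.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013) Valid post-selection inference. *Ann. Statist.*, **41**, 802–837.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009) Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, **37**, 1705–1732.

Chu, T., Zhu, J. and Wang, H. (2011) Penalized maximum likelihood estimation and variable selection in geostatistics. *Ann. Statist.*, **39**, 2607–2625.

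Dahlhaus, R. (1988) Empirical spectral processes and their applications to time series analysis. *Stoch. Processes Appl.*, **30**, 69–83.

Dirksen, S. (2015) Tail bounds via generic chaining. *Electron. J. Probab.*, **20**, no. 53.

Gilstein, C. Z. and Leamer, E. E. (1983) The set of weighted regression estimates. *J. Am. Statist. Ass.*, **78**, 942–948.

Huang, J., Horowitz, J. L. and Wei, F. (2010) Variable selection in nonparametric additive models. *Ann. Statist.*, **38**, 2282–2313.

Jaffard, S. (1990) Propriétés des matrices «bien localisées» près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré* C, **7**, 461–476.

Ledoux, M. (2001) *The Concentration of Measure Phenomenon*. Providence: American Mathematical Society.

LeSage, J. P. and Pace, R. K. (2014) The biggest myth in spatial econometrics. *Econometrics*, **2**, 217–249.

Montgomery, H. L. (1978) The analytic principle of the large sieve. *Bull. Am. Math. Soc.*, **84**, 547–567.

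Nandy, S., Lim, C. Y. and Maiti, T. (2017) Additive model building for spatial regression. *J. R. Statist. Soc.* B, **79**, 779–800.

Nobari, K. S. and Gibberd, A. (2024) $\ell_1$-regularized generalized least squares. *Preprint* arXiv:2405.10719.

Pisier, G. (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé V.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012) Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.*, **13**, 389–427.

Schoenberg, I. J. (1938) Metric spaces and completely monotone functions. *Ann. Math.*, **39**, 811–841.

Shapiro, A. and Botha, J. D. (1991) Variogram fitting with a general class of conditionally nonnegative definite functions. *Computnl Statist. Data Anal.*, **11**, 87–96.

Spielman, D. A. and Srivastava, N. (2011) Graph sparsification by effective resistances. *SIAM J. Comput.*, **40**, 1913–1926.

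Talagrand, M. (2014) *Upper and Lower Bounds for Stochastic Processes*. Heidelberg: Springer.

Tropp, J. A. (2012) User-friendly tail bounds for sums of random matrices. *Found. Computnl Math.*, **12**, 389–434.

Wainwright, M. J. (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, **55**, 2183–2202.
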